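# Capacitance and charge relaxation resistance of chaotic cavities – An elementary proof of the joint large deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chaotic cavity with a perfect contact carrying $N$ channels, described by the Laguerre ensemble. Grabsch and Texier obtained the large $N$ joint distribution of its quantum capacitance and charge relaxation resistance from a functional saddle point. We give an elementary proof, valid for every $\beta>0$. Fixing the two observables places the proper times on a sphere, so that the joint density is an ordinary spherical integral. The large deviation form and the second order transition follow by completing a square, and the Gaussian peak by integrating by parts. The large deviation function exists at every interior point of the allowed domain. We give it in closed form in the compact phase and whenever the capacitance is at most its mean.

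## Introduction

At low frequency, a coherent cavity coupled to a gate and to one reservoir responds like a capacitor $C_\mu$ in series with a resistor $R_q$. In the theory of Büttiker, Thomas and Prêtre [1], $1/C_\mu=1/C+1/C_q$, where $C$ is the geometric capacitance. At zero temperature, $C_q$ and $R_q$ are determined by the proper times, the eigenvalues of the Wigner-Smith matrix (see [2] for a review). For a chaotic cavity with level spacing $\Delta$ and a perfect contact, these times are $h/(\Delta\gamma_i)$, with [3]

$$\mathcal P(\gamma_1,\dots,\gamma_N)\propto\prod_{i<j}|\gamma_i-\gamma_j|^\beta\prod_k\gamma_k^{\beta N/2}e^{-\beta\gamma_k/2}.\tag{1}$$

In units of the dwell time $\tau_d=h/(N\Delta)$ they are $y_i=N/\gamma_i$, and

$$s=\frac1N\sum_iy_i,\qquad r=\frac1N\sum_iy_i^2,\qquad C_q=\frac{e^2}{\Delta}\,s,\qquad R_q=\frac{h}{Ne^2}\,\frac{r}{2s^2}.\tag{2}$$

Texier and Majumdar [4] found the large deviations of $s$, and Grabsch and Texier [5] those of the joint density $P_N(s,r)$. Ref. [5] passes to a continuous charge density, assumes the shape of its support, and solves a singular integral equation by Tricomi's theorem. It then integrates the Lagrange multipliers by means of thermodynamic identities, developed further in [6,7]. A second saddle point, with an isolated charge, describes the other phase. The Gaussian regime was extended to all moments of the proper times in [8]. The large deviation principle for empirical measures [9] does not directly make this derivation a proof: it does not control densities, and $s$ and $r$ are not weakly continuous functionals (see [10]).

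The aim of this letter is to give a direct proof. We work with the times $y_i$ instead of the rates $\gamma_i$, so that the constraints fix a mean and a variance and can be solved exactly. We use no functional integral, inversion theorem, general large deviation theorem or second saddle point. The scaling form, the Gaussian fluctuations and the behaviour at the lower boundary are obtained without computing any optimal density. The only result imported from random matrix theory is the normalisation of (1).

## Main results

We fix $\beta>0$, take $N\ge3$, and write $\mathcal D=\{s>0,\ r>s^2\}$. Two functions $r_c(s)$ and $\Phi_-(s)$ are defined on $0<s\le1$ through a parameter $1<m\le3$:

$$\begin{gathered}s=\frac{(m-1)(1+8m-m^2)}{4(3m-1)},\qquad r_c=\frac{(6m-1-m^2)(m^2-1)^2}{4(3m-1)^2},\\ \Phi_-=\frac{(3-m)^2}{2(m^2-1)}+\frac32\ln\frac{m-1}2-2\ln\frac{3m-1}8.\end{gathered}\tag{3}$$

Expanding at the two ends gives $\Phi_-(s)\simeq(s-1)^2/4$ for $s\to1$, and $\Phi_-(s)=1/s+\frac32\ln s+O(1)$ for $s\to0$.

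**Theorem.**

**(a) Scaling form.** Locally uniformly on $\mathcal D$,

$$\psi_N(s,r):=-\frac2{\beta N^2}\ln P_N(s,r)\longrightarrow\Psi(s,r),\tag{4}$$

where $\Psi$ is finite, convex and non-increasing in $r$.

**(b) Gaussian peak.** We have $\langle s\rangle=1$ and $\langle r\rangle\to2$. The vector $N\sqrt\beta\,(s-1,\,r-\langle r\rangle)$ converges, in law and in all moments, to the centred Gaussian with covariance $\left(\begin{smallmatrix}4&24\\24&160\end{smallmatrix}\right)$. Moreover $\langle R_q\rangle\simeq h/(Ne^2)$ and

$$\frac{\langle\delta C_q^2\rangle}{\langle C_q\rangle^2}\simeq\frac4{\beta N^2},\qquad\frac{\langle\delta R_q^2\rangle}{\langle R_q\rangle^2}\simeq\frac8{\beta N^2},\qquad\frac{\langle\delta C_q\,\delta R_q\rangle}{\sqrt{\langle\delta C_q^2\rangle\langle\delta R_q^2\rangle}}\to\frac1{\sqrt2}.\tag{5}$$

With $x_+=\max(x,0)$,

$$\Psi(1+a,2+b)=\frac{a^2}4+\frac{(6a-b)_+^2}{16}+o(a^2+b^2).\tag{6}$$

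**(c) Lower boundary.** For fixed $s$ and $r\downarrow s^2$,

$$\Psi(s,r)=-\tfrac12\ln(r-s^2)+O(1).\tag{7}$$

At fixed $N$ and $s$, $P_N$ is asymptotic to a positive multiple of $(r-s^2)^{\chi}$, where $\chi=\beta N(N-1)/4+(N-3)/2$. The density of $R_q$ has the same exponent at its lower end $h/(2Ne^2)$.

**(d) Compact phase.** For each admissible pair $(m,v)$, as defined after Eq. (19), the value of $\Psi$ at the point (18) is given by (20). Conditionally on this value of $(s,r)$, the empirical distribution of the $y_i$ converges in probability to the compactly supported density (17). These points cover the region $s\le1$, $s^2<r\le r_c(s)$. For each $s>1$ they cover all $r$ close enough to $s^2$.

**(e) Phase transition.** For $s\le1$, $\Phi_-$ is the large deviation function of the density of $s$, and

$$\Psi(s,r)=\Phi_-(s)\qquad\text{for }r\ge r_c(s).\tag{8}$$

In this region the limiting distribution of the $y_i$ is the same as at $r=r_c(s)$. For $s<1$, $\nabla\Psi$ is continuous across the line $r=r_c(s)$, while $\partial_r^2\Psi$ jumps. For $s<1$ and $\kappa=r-r_c(s)>0$, one particle carries the excess: conditionally on $(s,r)$, $\max_iy_i^2/N\to\kappa$ in probability. In that case

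$$\psi_N(s,r)=\Phi_-(s)+|\Phi_-'(s)|\sqrt{\kappa/N}+o(N^{-1/2}).\tag{9}$$

The theorem refines two statements of [5]. The quadratic form given there agrees with (6) on the half-plane $b\le6a$ only, although it describes the Gaussian fluctuations in all directions. Also, (9) gives a term of order $N^{3/2}$ in $\ln P_N$, which dominates the prefactor $\kappa^{-\beta N/4}$ proposed there.

## Coulomb gas on a sphere

Set $g=\beta/2$, $\alpha=2/\beta-1$, $\epsilon_N=(\ln N)/N$ and

$$W(y)=\frac1y+3\ln y-3+2\ln2,\qquad W_N(y)=W(y)+\frac{2\alpha}N\ln y.$$

By (1), $\mathbf y=(y_1,\dots,y_N)$ has density $Z_N^{-1}e^{-gN^2E_N(\mathbf y)}$, where

$$E_N(\mathbf y)=\frac1N\sum_iW_N(y_i)-\frac1{N^2}\sum_{i\ne j}\ln|y_i-y_j|,\tag{10}$$

and $E_N=+\infty$ unless all $y_i>0$. The Laguerre form of Selberg's integral [11] reads

$$\int_{\mathbb R_+^N}\prod_{i<j}|x_i-x_j|^{2g}\prod_ix_i^{gN}e^{-x_i}\,dx=\prod_{j=0}^{N-1}\frac{\Gamma(1+g+gj)\,\Gamma(1+gN+gj)}{\Gamma(1+g)}.$$

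With $x_i=gN/y_i$, Stirling's formula and $\int_0^2t(\ln t-1)\,dt=2\ln2-3$ give $\ln Z_N=O(N\ln N)$. The constant in $W$ was chosen for this purpose.

Let $\sigma^2=r-s^2$. The configurations with given $(s,r)$ form a sphere $\Sigma$, parametrised by $\mathbf y=s\mathbf 1+\sigma\sqrt N\,\omega$, where $\omega$ is a unit vector orthogonal to $\mathbf 1=(1,\dots,1)$. This geometry is familiar from fixed trace ensembles, and from [12] for variables without interaction. Polar coordinates give

$$P_N(s,r)=\frac{N^{N/2}\sigma^{N-3}}{2Z_N}\int e^{-gN^2E_N(s\mathbf 1+\sigma\sqrt N\omega)}\,d\omega.\tag{11}$$

The normalised integrand is the conditional law given $(s,r)$. Call $\mathbf y$ *well spaced* if $y_i\ge c$ and $|y_i-y_j|\ge c/N$ for $i\ne j$, with $c>0$ independent of $N$.

**Lemma 1.** *Locally uniformly on $\mathcal D$:*

*(i) $\psi_N\ge\min_\Sigma E_N-O(\epsilon_N)$;*

*(ii) $\psi_N\le E_N(\mathbf y)+O(\epsilon_N)$ for any well spaced $\mathbf y\in\Sigma$;*

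*(iii) $E_N\le\psi_N+O(\epsilon_N)$ with conditional probability tending to one.*

*Proof.* The prefactor in (11), the area of the unit sphere and the area of a cap of radius $N^{-3}$ all have logarithms $O(N\ln N)$. Bounding the integrand by its maximum gives (i). On such a cap around a well spaced point, each $y_i$ moves by $O(N^{-5/2})$ and $E_N$ changes by $O(N^{-3/2})$, which gives (ii). The set $\{E_N>\psi_N+K\epsilon_N\}$ has conditional probability at most $e^{(O(1)-gK)N\ln N}$, which gives (iii) for large $K$. ∎

In the variational problem, a *density* will mean a bounded probability density with compact support in $(0,\infty)$. Its *moments* are $(\int y\,\nu,\int y^2\nu)$. Define

$$\mathscr E[\nu]=\int W\nu-\iint\ln|y-y'|\,\nu(y)\nu(y'),\qquad\Psi(s,r)=\inf\{\mathscr E[\nu]:\nu\text{ has moments }(s,r)\}.\tag{12}$$

The next lemma is a short version of the discretisation arguments of [9,13].

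**Lemma 2.** *(i) Every $\mathbf y\in\Sigma$ with positive coordinates can be smeared into a density $\nu_{\mathbf y}$, by moving mass to the right by at most $2/N$, so that $\mathscr E[\nu_{\mathbf y}]\le E_N(\mathbf y)+O(\epsilon_N)$. The moments of $\nu_{\mathbf y}$ are $(s,r)+O(1/N)$. These errors are uniform for bounded $s$.*

*(ii) For every density $\nu$ with moments $(s,r)$ and all large $N$, there is a well spaced $\mathbf y\in\Sigma$ with bounded coordinates and $E_N(\mathbf y)\le\mathscr E[\nu]+O(1/N)$. The constants depend on $\nu$ only through an upper bound for it and a compact interval containing its support.*

*Proof.* (i) Order the $y_i$ increasingly and spread mass $1/N$ uniformly on each interval $y_i+N^{-2}[i,i+1]$. No distance between different particles decreases. The self-energies add up to $(2\ln N+\frac32)/N$. The derivative $W_N'$ is bounded above, and $W-W_N=O(\epsilon_N)$ on $[N^{-2},Ns+1]$, which contains the support.

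(ii) Cut $\nu$ into $N$ consecutive pieces of mass $1/N$ and put a particle at each barycentre. The gaps are at least $1/(N\sup\nu)$. By concavity of the logarithm, the interaction energy of two different pieces does not increase. Each omitted self-energy is at least $-N^{-2}\ln(\operatorname{diam}\operatorname{supp}\nu)$.

The pieces have bounded total length, so averages of Lipschitz functions change by $O(1/N)$. The mean is unchanged. A dilation about $s$, of ratio $1+O(1/N)$, restores $r$ and changes $E_N$ by $O(1/N)$. ∎

## Energy identity

For a difference $f$ of two densities, the formula $\ln|y|=\int_0^\infty(e^{-k}-\cos ky)\,dk/k$ gives

$$\|f\|^2:=-\iint\ln|y-y'|\,f(y)f(y')=\int_0^\infty|\hat f(k)|^2\,\frac{dk}k\ge0.$$

As usual in potential theory [14], we complete the square. With $U_\nu(y)=\int\ln|y-y'|\,\nu(y')\,dy'$,

$$\mathscr E[\nu']=\mathscr E[\nu]+\int(W-2U_\nu)(\nu'-\nu)+\|\nu'-\nu\|^2.\tag{13}$$

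**Proof of (a).** Every point of $\mathcal D$ is the pair of moments of some density, for instance a smoothed two-point law. Jensen's inequality gives

$$\mathscr E[\nu]\ge\min W-\tfrac12\ln(2\sigma^2).\tag{14}$$

Thus $\Psi$ is finite. By (13), $\mathscr E$ is convex, so $\Psi$ is convex and hence locally Lipschitz.

Lemmas 1(i) and 2(i) now give $\psi_N\ge\Psi-O(\epsilon_N)$. Conversely, let $(s_N,r_N)\to(s,r)$ and let $\nu$ have moments $(s,r)$. An affine map tending to the identity sends the configuration of Lemma 2(ii) to one with moments $(s_N,r_N)$, at a cost $o(1)$. Hence $\limsup\psi_N(s_N,r_N)\le\mathscr E[\nu]$, which proves (4).

For $\kappa>0$, consider $(1-\kappa Y^{-2})\nu+\kappa Y^{-2}\mathbf 1_{[Y,Y+1]}$. As $Y\to\infty$, its moments tend to $(s,r+\kappa)$ and its energy is $\mathscr E[\nu]+O(Y^{-2}\ln Y)$. By continuity, $\Psi(s,r+\kappa)\le\Psi(s,r)$. ∎

**Proof of (c).** For small $\sigma$, the uniform density with moments $(s,r)$ has energy $-\ln\sigma+O(1)$. Together with (14), this proves (7).

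In (11), the Vandermonde factor scales exactly as $\sigma^{\beta N(N-1)/2}$, and the remaining integral has a positive limit as $\sigma\to0$. This gives the exponent $\chi$.

Finally, $\varrho=r/s^2-1$ has density $\int s^2P_N(s,s^2+\varrho s^2)\,ds$. For $\varrho\le1/(4N)$, all the $y_i$ lie in $[s/2,3s/2]$. The integrand divided by $\varrho^\chi$ is then at most $Ks^{-p}e^{-c/s}$, with $p=\beta N^2-\beta N/2+N+1>1$ and $K,c>0$ independent of $s$ and $\varrho$. Dominated convergence concludes. ∎

**Lemma 3.** *Let $\nu$ be a density with moments $(s_0,r_0)$. Suppose that, for some constants $\mu_0,\mu_1,\mu_2$, the function*

$$\phi=W+\mu_0+\mu_1y+\mu_2y^2-2U_\nu$$

*is nonnegative on $(0,\infty)$ and vanishes on the support of $\nu$. Put $\ell(s,r)=\mathscr E[\nu]-\mu_1(s-s_0)-\mu_2(r-r_0)$. Then $\Psi\ge\ell$, with equality at $(s_0,r_0)$. For $\mathbf y\in\Sigma$ with positive coordinates,*

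$$E_N(\mathbf y)\ge\ell(s,r)+\int\phi\,\nu_{\mathbf y}+\|\nu_{\mathbf y}-\nu\|^2-O(\epsilon_N).\tag{15}$$

*Wherever $\Psi=\ell$, the conditional empirical distribution converges weakly to $\nu$, in probability.*

*Proof.* If $\nu'$ has moments $(s,r)$, Eq. (13) reads $\mathscr E[\nu']=\ell(s,r)+\int\phi\,\nu'+\|\nu'-\nu\|^2$. This gives the first claim and, by Lemma 2(i), Eq. (15). Where $\Psi=\ell$, Lemma 1(iii) and (4) imply $\|\nu_{\mathbf y}-\nu\|\to0$ in probability. The $\nu_{\mathbf y}$ have bounded means, so they are tight. By Fatou's lemma, any weak limit along which this norm tends to zero has Fourier transform $\hat\nu$. ∎

In particular, $\nabla\Psi(s_0,r_0)=-(\mu_1,\mu_2)$ if $\Psi$ is differentiable there. These are the thermodynamic identities of [5].

## Compact phase

We now exhibit densities to which Lemma 3 applies, using the classical form of the resolvent [15]. For $m>1$ and $v>0$, put

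$$\bar y=\frac mv,\qquad w=\frac{\sqrt{m^2-1}}{2v},\qquad y_\pm=\bar y\pm2w,\qquad A=3m^2-2m+3.$$

Let $T(y)=\sqrt{1-2mvy+v^2y^2}$ be the branch analytic off $[y_-,y_+]$ with $T(0)=1$. At infinity,

$$T=-vy+m+\frac{m^2-1}2\left[\frac1{vy}+\frac m{(vy)^2}+\frac{5m^2-1}{4(vy)^3}+\cdots\right].$$

Set $q=1+c_1y+c_2y^2$, $V=W+\mu_1y+\mu_2y^2$ and $G=\frac12(V'+qT/y^2)$, where

$$c_1=mv-3,\qquad c_2=\frac{2v}m\left(\frac{3-m}{m^2-1}-c_1\right),\qquad\mu_1=vc_1-mc_2,\qquad\mu_2=\frac{vc_2}2.\tag{16}$$

The value of $c_1$ removes the pole of $G$ at the origin, and the other three values make $G\sim1/y$ at infinity. By Cauchy's formula, $G(z)=\int\nu(y)\,dy/(z-y)$, where

$$\nu(y)=\frac{q(y)\,|T(y)|}{2\pi y^2}\quad\text{on }[y_-,y_+]\tag{17}$$

has total mass one. The next two coefficients of $G$ at infinity are its moments:

$$s=1-\frac{(3-m)^2}6-\frac{Ac_1}{12v},\qquad r=\frac{9m^3-5m^2+3m+1}{8v^2}-\frac{3(m^2-1)^2}{8v}.\tag{18}$$

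Eqs. (16)–(18) are the formulas of [5], whose variables $x$ and $u$ satisfy $x=1/y$ and $m=(u+1/u)/2$.

On the real axis $U_\nu'=\operatorname{Re}G$, so $(V-2U_\nu)'=-q\operatorname{Re}T/y^2$. For a suitable $\mu_0$, the function $\phi$ therefore vanishes on $[y_-,y_+]$. Outside this interval,

$$\phi(y)=\int_{I(y)}\frac{q(t)\,|T(t)|}{t^2}\,dt,\tag{19}$$

where $I(y)$ is $[y,y_-]$ or $[y_+,y]$. We call $(m,v)$ **admissible** if (17) and (19) are nonnegative. This holds in particular if $q\ge0$ on $(0,\infty)$. For an admissible pair, Lemma 3 gives $\Psi(s,r)=\mathscr E[\nu]$ and the convergence stated in (d).

Admissibility captures every case in which (17) is optimal. Suppose that $\nu\ge0$ but $\phi<0$ on the support of a density $f$. Choose a quadratic polynomial $p$ such that $p\nu$ and $f$ have the same moments of order $0,1,2$. By (13), $\nu+\eta(f-p\nu)$ has lower energy than $\nu$ for small $\eta>0$.

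*The energy.* We use a cosine expansion, as in [16,17]. Write

$$y=\bar y-2w\cos\theta=\frac{m+1}{2v}\,|1-te^{i\theta}|^2,\qquad t=\sqrt{\frac{m-1}{m+1}},$$

and expand functions as $f_0+2\sum_{k\ge1}f_k\cos k\theta$. Then

$$W_0=v+3\ln\frac{m+1}{2v}-3+2\ln2,\qquad W_k=\Big(v-\frac3k\Big)t^k,$$

$$\ln|y-y'|=\ln w-2\sum_{k\ge1}\frac{\cos k\theta\cos k\theta'}k.$$

The vanishing of $\phi$ on the support gives $\int\cos(k\theta)\,\nu\,dy=-kV_k/2$. Hence

$$\mathscr E[\nu]=W_0-\ln w+\frac12\sum_{k\ge1}k\left[(V_k-W_k)^2-W_k^2\right].$$

Since $V-W$ is quadratic, the only nonzero differences are $V_1-W_1=-wvc_1$ and $V_2-W_2=w^2\mu_2$. Also $\sum kW_k^2=\frac14v^2(m^2-1)-3v(m-1)+9\ln\frac{m+1}2$. We obtain

$$\begin{aligned}\Psi={}&\frac{(3m-1)v}2-3+\frac{m^2-1}8\,(c_1^2-v^2)+\frac{[3m-1-(m^2-1)v]^2}{16}\\&-2\ln\frac{(m+1)v}4-\frac12\ln\frac{m-1}2.\end{aligned}\tag{20}$$

*The admissible region.* The condition $c_2=0$ means $v=(3m-1)/(m^2-1)$, and then (18) and (20) reduce to (3). On this line $ds/dm=J/[4(3m-1)^2]$, where

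$$J=6m^2(3-m)+12m^2-18m+10>0\qquad(1<m\le3).$$

Each $s\in(0,1]$ thus corresponds to a unique $m_s\in(1,3]$.

Fix $s>0$. The first equation in (18) gives $v=A/[4s+(m-1)^2(m+2)]$. As $m\downarrow1$, we have $r\to s^2$ and $c_2\to+\infty$, while $c_1$ stays bounded. Then $q>0$, so all $r$ close to $s^2$ are covered.

Now let $s\le1$ and $1<m\le m_s$. Then $s$ is at least the value given by (3) at $m$. Since $v$ decreases with $s$, we get $c_2\ge0$. If $c_1\ge0$, it follows that $q>0$ on $(0,\infty)$. If $c_1<0$, then (18) and $A\ge4m$ give $|c_1|\le8v/A\le2v/m$. By (16), $c_2\ge(2v/m)|c_1|\ge c_1^2$, and again $q>0$.

All these pairs are therefore admissible. By continuity, $r$ takes every value in $(s^2,r_c(s)]$. This proves (d). ∎

## Phase transition

*The flat region.* Fix $s\le1$ and let $\nu$ be the density (17) at $(s,r_c(s))$. Here $\mu_2=0$, so Lemma 3 gives $\Psi(s,r)\ge\Phi_-(s)$ for all $r$, with equality at $r_c(s)$. Since $\Psi$ is non-increasing in $r$, Eq. (8) follows. Lemma 3 also gives the convergence to $\nu$ for $r\ge r_c(s)$, and $\Phi_-'=-\mu_1<0$ for $s<1$.

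By (15), $E_N\ge\Phi_-(s)-O(\epsilon_N)$ uniformly in $r\le Ns^2$. Integrating (11) over $r$ bounds the density of $s$ above by $e^{-gN^2[\Phi_-(s)+o(1)]}$. Eq. (4) gives the matching lower bound.

*Order of the transition.* Put $B=2(3m-1)-3(m^2-1)v$. Differentiating (16) and (18) gives

$$\begin{aligned}ds&=\frac{vB\,dm-A\,dv}{4v^2}=-w^2(d\mu_1+2\bar y\,d\mu_2),\\ dr-2\bar y\,ds&=\frac{vA\,dm-(m^2-1)B\,dv}{8v^3}=-2w^4\,d\mu_2.\end{aligned}\tag{21}$$

On the line (3), the Jacobian of $(m,v)\mapsto(s,r)$ is $[A^2-(m^2-1)B^2]/(32v^4)=J/(32v^4)>0$. So $(s,r)$ are smooth local coordinates, and $\partial_r\mu_2=-1/(2w^4)$.

For $s<1$, just below the line, $c_1$ and $c_2$ are positive, so $\nabla\Psi=-(\mu_1,\mu_2)$. Above the line, $\nabla\Psi=(\Phi_-',0)$. The two gradients agree on the line, while $\partial_r^2\Psi$ jumps from $1/(2w^4)$ to $0$.

*The isolated particle.* Let $s<1$ and $\kappa=r-r_c(s)>0$. The mechanism is the single large variable of [10,18]. By the intermediate value theorem, the equations

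$$(N-1)s'+Y=Ns,\qquad(N-1)\,r_c(s')+Y^2=Nr$$

have a solution with $Y=\sqrt{N\kappa}+O(1)$ and $s'=s-\sqrt{\kappa/N}+O(1/N)$. Apply Lemma 2(ii), with $N-1$ particles, to the density (17) at $(s',r_c(s'))$. Adding a particle at $Y$ costs $O(\epsilon_N)$ and gives a well spaced point of $\Sigma$. Hence

$$\psi_N\le\Phi_-(s')+O(\epsilon_N)=\Phi_-(s)+\mu_1\sqrt{\kappa/N}+O(\epsilon_N).\tag{22}$$

Consider any sequence of configurations in $\Sigma$ with $E_N\le\psi_N+O(\epsilon_N)$. By Lemma 1, this includes both the minimisers of $E_N$ and the typical configurations. By (15) and (22), their empirical distributions tend to $\nu$.

At infinity $\phi(y)-\mu_1y\sim\ln y$, so we may fix $K>y_+$ with $\phi(y)\ge\mu_1y$ for $y>K$. Let $S_1$ and $S_2$ be the sums of $y_i$ and of $y_i^2$ over $y_i>K$. The other particles contribute $r_c(s)+o(1)$ to $r$, so $S_2\simeq N\kappa$. Eq. (15) gives

$$\psi_N\ge\Phi_-(s)+\mu_1S_1/N-O(\epsilon_N).$$

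Since $S_1\ge\sqrt{S_2}$, comparison with (22) proves (9) and $S_1\simeq\sqrt{N\kappa}$. Finally $S_2/S_1\le\max_iy_i\le\sqrt{S_2}$, which completes (e). ∎

## Gaussian peak

We use integration by parts, as in [16,19]; see also [20] for inverse Wishart moments. In the variables $y_i$ the resulting equations are triangular.

Let $M_k=N^{-1}\sum_iy_i^k$ and $L_k=\sum_iy_i^{k+1}\partial_i$, so that $L_kM_l=lM_{k+l}$. For $k\ge1$ define

$$X_k=\Big(1-\frac{(k-1)\alpha}N\Big)M_k-H_k,\qquad H_k=M_{k-1}+\sum_{l=1}^{k-1}M_lM_{k-l}.$$

The identity

$$\sum_{i\ne j}\frac{y_i^{k+1}-y_j^{k+1}}{y_i-y_j}=N^2\sum_{l=0}^kM_lM_{k-l}-(k+1)NM_k$$

shows that $\sum_i\partial_i\big(y_i^{k+1}e^{-gN^2E_N}\big)=-gN^2X_k\,e^{-gN^2E_N}$. Therefore

$$\langle X_kF\rangle=\frac1{gN^2}\langle L_kF\rangle\tag{23}$$

for every polynomial $F$ of bounded degree, once $N$ is large. There are no boundary terms: the weight is absolutely continuous in each variable, vanishes at $y_i=0$, and is at most a multiple of $\prod_i(1+y_i)^{-gN-2}$.

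We make three choices of $F$. Below, $\|\cdot\|_p$ is the $L^p$ norm.

1. Take $F=M_k^{p-1}$ with $p\ge2$ an integer. Since $M_{2k}\le NM_k^2$, Eq. (23) gives $(1-O(1/N))\langle M_k^p\rangle\le\langle M_k^{p-1}H_k\rangle$. By Hölder's inequality and induction on $k$, every $\|M_k\|_p$ is bounded.

2. Take $F=X_k^{p-1}$ with $p$ even. Hölder's inequality gives $\|X_k\|_p^2\le(p-1)\|L_kX_k\|_{p/2}/(gN^2)=O(N^{-2})$. By induction, $(M_1,M_2,M_3,M_4)=(1,2,6,22)+O(1/N)$ in every $L^p$.

3. Take a polynomial $F=f(\xi_1,\xi_2)$, where $\xi_k=NX_k$. Then $\langle\xi_kf\rangle=g^{-1}\sum_{l=1}^2\langle(L_kX_l)\,\partial_lf\rangle$, with
$$L_kX_1=M_{k+1},\qquad L_kX_2=2(1-\alpha/N)M_{k+2}-(1+2M_1)M_{k+1}.$$
By step 2, $(L_kX_l)_{k,l\le2}\to\left(\begin{smallmatrix}2&6\\6&26\end{smallmatrix}\right)$ in every $L^p$.

In the limit, step 3 is Wick's recursion. Thus $\sqrt\beta\,(\xi_1,\xi_2)$ converges in moments, hence in law, to the centred Gaussian with covariance $\left(\begin{smallmatrix}4&12\\12&52\end{smallmatrix}\right)$.

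Taking $F=1$ gives $\langle X_k\rangle=0$. Also $s=1+X_1$ and, up to $O(N^{-2})$ in every $L^p$,

$$r=2+\frac{2\alpha}N+3X_1+X_2,\qquad\frac r{2s^2}=1+\frac\alpha N+\frac{X_2-X_1}2.$$

In the second expansion the event $s<\frac12$ is negligible: its probability is $O(N^{-p})$ for every $p$, and $r/s^2\le N$ always. This proves the Gaussian limit in (b) and Eq. (5). It also recovers the weak localisation correction $\alpha/N$ of [21].

The same argument applies to the $RC$ time $R_qC_\mu=\tau_d\,r/[2s(1+sE_C/\Delta)]$, where $E_C=e^2/C$. At fixed $E_C/\Delta$, its mean is asymptotic to $\tau_d/(1+E_C/\Delta)$ and its relative fluctuations are of order $1/N$.

It remains to prove (6). The point $(1,2)$ corresponds to $m=3$, $v=1$, where $\bar y=3$, $w^2=2$ and $\Psi=c_1=c_2=0$. At $(1+\lambda a,2+\lambda b)$, Eq. (21) gives

$$\mu_2=\frac{\lambda(6a-b)}8+O(\lambda^2),\qquad\mu_1+6\mu_2=-\frac{\lambda a}2+O(\lambda^2).$$

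If $b<6a$, then $c_1^2<4c_2$ for small $\lambda>0$. The parameters are then admissible and $\nabla\Psi=-(\mu_1,\mu_2)$, so

$$f_\lambda(a,b):=\lambda^{-2}\,\Psi(1+\lambda a,2+\lambda b)\longrightarrow\frac{a^2}4+\frac{(6a-b)^2}{16}.$$

Now let $b\ge6a$ and $\eta>0$. By monotonicity, $f_\lambda(a,b)\le f_\lambda(a,6a-\eta)$. By convexity, $f_\lambda(a,b)$ lies above the secant through the abscissae $6a-2\eta$ and $6a-\eta$. Both bounds tend to $a^2/4+O(\eta)$, so the limit is $a^2/4$. Pointwise convergence of convex functions is locally uniform, and (6) follows. ∎

## Conclusion

We have derived the joint statistics of $C_q$ and $R_q$ from three identities: the spherical integral (11), the completed square (13) and the integration by parts (23). The transition occurs because a distant particle can raise $r$ at no cost at order $N^2$, so that $\Psi$ stays constant in $r$ once it reaches its minimum.

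For $s>1$ outside the admissible region, we have proved that $\Psi$ exists and equals (12), but we have not computed it. This region was also left open in [5], where a support made of two intervals is conjectured. On the line $s=1$, $r>2$, we have proved that $\Psi=0$ and that the bulk is frozen. Showing that a single particle carries the excess on this line would require a precision better than $O(N\ln N)$ in $\ln P_N$.

## References

[1] M. Büttiker, H. Thomas and A. Prêtre, Phys. Lett. A **180** (1993) 364.

[2] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

[3] P. W. Brouwer, K. M. Frahm and C. W. J. Beenakker, Phys. Rev. Lett. **78** (1997) 4737.

[4] C. Texier and S. N. Majumdar, Phys. Rev. Lett. **110** (2013) 250602; erratum **112** (2014) 139902.

[5] A. Grabsch and C. Texier, EPL **109** (2015) 50004; arXiv:1407.3302.

[6] F. D. Cunden, P. Facchi and P. Vivo, arXiv:1510.05438.

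[7] A. Grabsch and C. Texier, arXiv:1602.03370.

[8] F. D. Cunden, arXiv:1412.2172; F. D. Cunden, F. Mezzadri, N. Simm and P. Vivo, arXiv:1601.06690.

[9] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **108** (1997) 517.

[10] F. Augeri, arXiv:1605.03894.

[11] P. J. Forrester, *Log-Gases and Random Matrices* (Princeton University Press, 2010), Chap. 4.

[12] S. Chatterjee, J. Topol. Anal. **9** (2017) 717.

[13] M. Maïda and É. Maurel-Segala, Probab. Theory Relat. Fields **159** (2014) 329.

[14] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields* (Springer, 1997).

[15] E. Brézin, C. Itzykson, G. Parisi and J.-B. Zuber, Commun. Math. Phys. **59** (1978) 35.

[16] K. Johansson, Duke Math. J. **91** (1998) 151.

[17] S. Garoufalidis and I. Popescu, Ann. Henri Poincaré **14** (2013) 499.

[18] J. Szavits-Nossan, M. R. Evans and S. N. Majumdar, Phys. Rev. Lett. **112** (2014) 020602.

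[19] G. Lambert, M. Ledoux and C. Webb, Ann. Probab. **47** (2019) 2619.

[20] D. Chételat and M. T. Wells, arXiv:1705.03510.

[21] P. W. Brouwer and M. Büttiker, Europhys. Lett. **37** (1997) 441.
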